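# APPROXIMATION RESULTS FOR THE GENERALIZED SURVIVABLE NETWORK DESIGN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of selecting one node from each cluster and joining the selected nodes by a cheapest multigraph with prescribed pairwise edge-connectivities. Costs are metric and clusters have at most $\rho$ nodes. If all requirements equal one, this is the Generalized Minimum Spanning Tree problem, which has a $2\rho$-approximation. We show that for other requirements the dependence on $\rho$ is no longer linear. For requirements in $\{0,1\}$ the best possible ratio is $\rho^2/2+O(\rho)$, unless $\mathcal P=\mathcal{NP}$. For arbitrary requirements we obtain the ratio $2^{\rho+1}-2$, and under the Unique Games Conjecture the ratio $2^{\rho-1}-\varepsilon$ is NP-hard. The algorithm rests on a Menger-type theorem: if a network meets the requirements for no selection, then $2^\rho-1$ cuts prove it, and this number is best possible.

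**MSC:** 90C27, 68W25, 68Q17, 05C40, 90B10.

**Keywords:** approximation algorithms, generalized minimum spanning trees, survivable networks, Gomory–Hu trees, LP relaxation.

## 1. Introduction

Let $V$ be a set of $n$ nodes, divided into nonempty *clusters* $V_k$, $k\in K=\{1,\dots,m\}$. Let $E$ be the set of all pairs of nodes, each with a rational cost $c_e$. We keep the two assumptions of Pop [16]:

**A1:** every cluster has at most $\rho$ nodes;

**A2:** the costs are positive and obey the triangle inequality.

A *selection* $\sigma$ picks a *representative* $\sigma(k)\in V_k$ for every $k$. A *network* is a vector $y\in\mathbb R_+^E$ of capacities. We write $y(\delta(S))$ for the capacity of the cut defined by $S\subset V$, and $\lambda_y(u,v)$ for the least capacity of a cut separating $u$ from $v$. Given integer *requirements* $r_{kl}=r_{lk}\ge0$, we say that $y$ *supports* $\sigma$ if
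$$\lambda_y(\sigma(k),\sigma(l))\ge r_{kl}\qquad\text{for all }k\ne l.$$

**Definition 1.** *The Generalized Survivable Network Design (GSND) problem asks for a selection $\sigma$ and an integer network $x$ that supports $\sigma$ and uses only edges between representatives, such that $cx$ is minimum. In the fractional version $x$ need not be integer.* ■

Parallel edges are thus allowed. The case $r\equiv1$ is the Generalized Minimum Spanning Tree (GMST) problem. We call $r_{kl}\in\{0,1\}$ the *forest case*.

Pop [16], following Slavík, obtained the ratio $2\rho$ for the GMST problem (see also [17]). He rounds a linear program at the threshold $1/\rho$ and then applies the parsimonious property of Goemans and Bertsimas [9]. That property holds for arbitrary requirements, so it is natural to ask whether bounded cluster size gives a bounded ratio for arbitrary requirements too.

The rounding step does not carry over. It needs a common root, which for trees is found by trying every node of one cluster. With general requirements, many nested groups of clusters must each agree on a location, and these locations cannot all be guessed.

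Problems with one node per cluster are surveyed in [8], and exact methods for requirements up to two are given in [14]. Approximation algorithms are known for set connectivity [2, 5] and its survivable version [6], but there different demands may use different nodes of the same set. The closest model is that of Chalermsook et al. [4], who study graphs of low treewidth in which one node of each set must be highly connected to a common root. We know of no earlier ratio depending only on $\rho$ for the GSND problem.

Our results are expressed through the function
$$P(s,d)=\max\Big\{\prod_{i=1}^d(1+s_i)\ :\ s_i\in\mathbb Z_+,\ \sum_{i=1}^d s_i=s\Big\}.$$
We have $P(s,2)=\lfloor (s+2)^2/4\rfloor$, and $P(s,d)\sim(s/d)^d$ for fixed $d$. Also $P(s,d)\le2^s$, with equality for $d\ge s$. Changing one factor, or appending one, gives
$$P(s,d)+1\le P(s+1,d)\le 2P(s,d),\tag{1}$$
$$N\cdot P(s-N+1,d)\le P(s,d+1)\qquad(1\le N\le s+1).\tag{2}$$

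Under A1 and A2 we prove the following bounds for $\rho\ge2$. Here UGC stands for the Unique Games Conjecture.

| Requirements | Ratio achieved | NP-hard ratio |
|---|---|---|
| in $\{0,1\}$ | $\rho^2/2+2\rho$ | $\rho^2/2-9\rho/4$, for $\rho\ge5$ |
| at most $t$ positive values | $2P(\rho,t+1)-2$ | $P(\rho-1,t+1)-\varepsilon$, under UGC |
| arbitrary | $2^{\rho+1}-2$ | $2^{\rho-1}-\varepsilon$, under UGC |

By (1), the bounds in the last two rows agree within a factor of four. A proof of the UGC has been announced [15], but we keep it as an explicit hypothesis. Exponential growth in $\rho$ is also proved without it. For the GMST problem itself we claim no improvement.

## 2. Negative results for the GSND problem

We reduce from hypergraph vertex cover, as Safra and Schwartz [18] did for geometric group problems. Let $\tau(H)$ be the least size of a vertex cover of $H$.

**Proposition 1.** *Fix $N$ and $\gamma>0$. For hypergraphs $H$ on a set $X$ with edges of size at most $N$, it is NP-hard to distinguish $\tau(H)\le(1/g+\gamma)|X|$ from $\tau(H)\ge(1-\gamma)|X|$, where*

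*(a) $g=N-1$, if $N\ge3$ (Dinur, Guruswami, Khot and Regev [7]);*

*(b) $g=N$, if $N\ge2$ and the UGC holds (Khot and Regev [13]).* ■

The vertex weights in these papers are removed by the usual duplication of vertices. When several hypergraphs are needed, we produce them from the same formula, so that all fall in the same case.

In both reductions we construct a tree with edge lengths, whose vertices we call *sites*. A cluster is described by a set of sites and has a private node at each of them. Costs are distances in the tree, so nodes at the same site are at distance zero. To obtain A2, add a small positive number to all costs. Our lower bounds remain valid. Our upper bounds change arbitrarily little, because the solutions exhibited have polynomially many edges, counted with multiplicity.

### 2.1 Arbitrary requirements

Nested requirements let us multiply covering problems, in the spirit of the composition of monotone formulas in [1].

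**Lemma 1.** *Fix $t\ge1$, $\gamma>0$ and $N_1,\dots,N_{t+1}\ge1$. Let $H_j$ be a hypergraph on $X_j$ with edges of size at most $N_j$ and with $\tau_j=\tau(H_j)\ge1$. Suppose $\tau_{t+1}\ge2$, and put $\tau=\tau_1\cdots\tau_{t+1}$. In polynomial time one can construct a number $\beta>0$ and an instance such that:*

- *there are at most $t$ positive requirement values;*
- *every cluster has at most $1+\sum_j(N_j-1)$ nodes;*
- *the integer and fractional optima both lie between $\beta\tau$ and $\beta(\tau+\gamma)$.*

**Proof:** The sites are the sequences $(p_1,\dots,p_j)$ with $p_i\in X_i$ and $0\le j\le t+1$. They form a rooted tree under extension. Let $\nu$ be its number of edges, and let $M$ be the least even integer with $M\ge\max\{\nu,t\nu/\gamma\}$. Note that $\tau\le\nu\le M$.

An edge entering depth $j\le t$ has length $\ell_j=M^{2(t-j)+1}$, and leaf edges have length 1. Put $\beta_j=M^{2j}$ and $\beta=\beta_t$. Then
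$$\beta_j\ell_j=M\beta\quad(j\le t),\qquad \beta_j\ell_{j+1}=\beta/M\quad(j<t).\tag{3}$$

There is one cluster for every word $(h_1,p_1,\dots,h_t,p_t,h_{t+1})$, where $h_j$ is an edge of $H_j$ and $p_j\in h_j$. Its sites are

- $(p_1,\dots,p_{j-1},q)$ for $1\le j\le t$ and $q\in h_j\setminus\{p_j\}$;
- $(p_1,\dots,p_t,q)$ for $q\in h_{t+1}$.

Two clusters have requirement $\beta_j$, where $j\le t$ is the largest index such that their words agree up to and including $h_j$. If they differ in $h_1$, the requirement is zero.

*Lower bound.* Consider a fractional solution. The *load* of a tree edge is the capacity of the cut that it defines. The cost of the solution is the sum of length times load over all tree edges.

If an edge entering depth $j\le t$ has load at least $\beta_j$, then by (3) the cost is at least $M\beta\ge\tau\beta$. So we may assume that no such edge separates two representatives whose requirement is at least $\beta_j$.

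Call a prefix $\pi=(h_1,p_1,\dots,h_j,p_j)$ *active* if all clusters whose words begin with $\pi$ are represented in the subtree of $(p_1,\dots,p_j)$. We claim that this subtree then contains at least $\tau_{j+1}\cdots\tau_{t+1}$ leaf edges of load at least $\beta$. We use downward induction on $j$.

Let $j=t$. The clusters $(\pi,h)$ are represented at leaves, and the last coordinates of these leaves cover $H_{t+1}$. There are at least $\tau_{t+1}\ge2$ such leaves, and the clusters have pairwise requirement $\beta$. Hence each of these leaf edges has load at least $\beta$.

Let $j<t$, and let $h$ be an edge of $H_{j+1}$. Every cluster beginning with $(\pi,h)$ is represented in the subtree of some $(p_1,\dots,p_j,q)$ with $q\in h$. These clusters have pairwise requirement at least $\beta_{j+1}$, so they all use the same $q=q(h)$. Thus $(\pi,h,q(h))$ is active. The vertices $q(h)$ cover $H_{j+1}$, so the induction hypothesis applies in at least $\tau_{j+1}$ disjoint subtrees. This proves the claim.

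The empty prefix is active, so the cost is at least $\beta\tau$.

*Upper bound.* Fix a minimum cover of each $H_j$, and for each edge $h$ fix a vertex $q(h)\in h$ of that cover. For a given cluster, let $j\le t$ be the first index with $p_j\ne q(h_j)$, or let $j=t+1$ if there is none. Represent the cluster at $(q(h_1),\dots,q(h_j))$. At most $\tau$ leaves are occupied.

Join any two representatives at the same site by $\beta$ parallel edges. For each site of depth $j$, $1\le j\le t$, buy $\beta_j/2$ copies of the closed tour that visits the representatives in its subtree in depth-first order.

Consider two clusters with requirement $\beta_j$. If $p_i\ne q(h_i)$ for some $i<j$, they are represented at the same site. Otherwise both are represented in the subtree of $(q(h_1),\dots,q(h_j))$. So all requirements are met.

The tours for depth $t$ cost at most $\beta\tau$ in total. Those for a depth $j<t$ cost at most $\nu\beta_j\ell_{j+1}=\nu\beta/M$. The sum is at most $\beta(\tau+\gamma)$. ■

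**Theorem 1.** *Fix $\rho\ge2$, $t\ge1$ and $\varepsilon>0$. Under A1 and A2, the GSND problem and its fractional version are NP-hard to approximate within*

*(a) $P(\rho-1,t+1)-\varepsilon$, with at most $t$ positive requirement values, if the UGC holds;*

*(b) $P(\rho-t-2,t+1)-\varepsilon$, with at most $t$ positive requirement values, if $\rho\ge t+3$;*

*(c) $3^{\lfloor(\rho-1)/3\rfloor}-\varepsilon$, with arbitrary requirements, if $\rho\ge4$.*

*For $t\ge\rho-2$ the bound in (a) is $2^{\rho-1}-\varepsilon$.*

**Proof:** Apply Lemma 1 to hypergraphs from Proposition 1. For $N_j=1$ use the hypergraph with one vertex and one edge. Replace $H_{t+1}$ by two disjoint copies to ensure $\tau_{t+1}\ge2$. As $\gamma\to0$, the gap of the instance tends to the product of the gaps of the hypergraphs.

For (a), take $N_j=1+s_j$, where the $s_j$ attain $P(\rho-1,t+1)$.

For (b), let the $s_j$ attain $P(\rho-t-2,t+1)$. Take $N_j=2+s_j$ if $s_j>0$, and $N_j=1$ otherwise.

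For (c), choose $t$ large enough, take $\lfloor(\rho-1)/3\rfloor$ of the $N_j$ equal to 4, and take the others equal to 1.

In each case $1+\sum_j(N_j-1)\le\rho$. ■

### 2.2 The forest case

Here we gain a further factor close to two, by making useful branching nodes scarce.

**Theorem 2.** *For every fixed $\rho\ge5$, the forest case under A1 and A2 is NP-hard to approximate within $\rho^2/2-9\rho/4$.*

**Proof:** Choose $N_1,N_2\ge3$, as equal as possible, with $N_1+N_2=\rho+1$. Take $H_1,H_2$ from Proposition 1(a). Put
$$X=X_1\times X_2,\qquad \mu=|X|,\qquad \tau=\tau(H_1)\tau(H_2),\qquad D=\binom{\mu-1}{\rho-1},$$
where we may assume $\mu\ge\rho$. Let $L$ be a large constant.

The tree has a root, joined by an edge of length $2LD\mu$ to a *hub* $p$ for each $p\in X_1$. For every $\rho$-subset $B\subseteq X$ and every $(p,q)\in B$ there is a star with $L$ leaves, whose centre is joined to the hub $p$. All these further edges have length 1. Thus each element of $X$ owns $D$ stars and $LD$ leaves. There are three kinds of clusters.

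1. For each edge $h$ of $H_1$, a cluster at the hubs in $h$.
2. For each edge $h$ of $H_1$, each $p\in h$, each edge $f$ of $H_2$, and each choice of one leaf of $(p,q)$ for every $q\in f$, a cluster at the chosen leaves and at the hubs in $h\setminus\{p\}$.
3. For each $B$, a cluster at the centres of its $\rho$ stars.

There are polynomially many clusters, each of size at most $\rho$. Clusters of the first two kinds with the same $h$ have requirement 1. All other requirements are zero. We show that, with $\theta=\tau/\mu$,
$$2\theta-\frac1\rho\ \le\ \frac{OPT}{LD\mu}\ \le\ \theta\Big(1+\frac1L+\frac{\rho\theta}{2}\Big).\tag{4}$$

*Lower bound.* We may assume that no edge of the solution joins the subtrees of two different hubs, since such an edge alone exceeds the bound. Let $p(h)$ be the hub selected by the cluster of the first kind for $h$. These hubs cover $H_1$.

All clusters of the second kind indexed by $h$ and $p=p(h)$ must select leaves. For each edge $f$ of $H_2$, there is some $q\in f$ such that these clusters occupy every leaf of $(p(h),q)$. Otherwise we could choose, for each $q\in f$, a leaf that they miss, and the corresponding cluster would have no representative. Therefore at least $\tau LD$ leaves carry a representative that is connected to a representative at their hub.

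Identify representatives at the same site. In the component of each occupied hub, take a spanning tree rooted at that hub. Each of the above leaves has its own parent edge. This edge has length at least 1, and at least 2 unless the centre of the leaf's star is occupied. Exactly $\binom\mu\rho=D\mu/\rho$ centres are occupied. So the cost is at least $2\tau LD-LD\mu/\rho$.

*Upper bound.* Take minimum covers $C_1,C_2$ and put $Y=C_1\times C_2$. For each $h$ fix $p(h)\in h\cap C_1$. The clusters for $h$ select the hub $p(h)$ if they contain it, and otherwise a leaf of an element $(p(h),q)\in Y$. The cluster for $B$ selects a centre owned by an element of $Y$ whenever it can.

The elements of $Y$ own $\tau D$ stars. The number of these with an unoccupied centre is at most
$$\sum_B\binom{|B\cap Y|}{2}=\binom\tau2\binom{\mu-2}{\rho-2}\le\frac{\tau^2D\rho}{2\mu}.$$
Join representatives at the same site. In each star with an occupied leaf, connect the occupied leaves to the hub. This costs at most $L+1$ through an occupied centre, and at most $2L$ by direct edges otherwise. Summing gives the upper bound in (4).

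Finally let $g=(N_1-1)(N_2-1)\ge(\rho^2-2\rho)/4$. Up to errors that vanish with $\gamma$, it is NP-hard to distinguish $\theta\le1/g$ from $\theta=1$. As $\gamma\to0$ and $L\to\infty$, the gap given by (4) tends to
$$\frac{(2-1/\rho)\,g}{1+\rho/(2g)}\ \ge\ \Big(2-\frac1\rho\Big)\Big(g-\frac\rho2\Big)\ \ge\ \frac{\rho^2}{2}-\frac{9\rho}{4}+1.\qquad ■$$

## 3. An Approximation Algorithm for the GSND problem

Let $b_1>\dots>b_t$ be the positive requirement values, where $t\ge1$, and put
$$Q=P(\rho,t+1)-1\le2^\rho-1.$$
By (2), $Q$ is nondecreasing in $t$.

### 3.1 A relaxation without node variables

Call a network *admissible* if it supports some selection. Let $\mathcal O$ be a finite set of pairs $(S,b)$ with $S\subset V$ and $b>0$. A network $y$ *violates* $\mathcal O$ if $y(\delta(S))<b$ for every $(S,b)\in\mathcal O$. We call $\mathcal O$ an *obstruction* if no admissible network violates it.

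For every obstruction $\mathcal O$, every admissible network $x$ satisfies
$$\sum_{(S,b)\in\mathcal O}\frac{x(\delta(S))}{b}\ \ge\ 1,\tag{5}$$
because one of the terms is already at least 1. Let $\Pi$ be the polyhedron defined by $x\ge0$ and by (5) for all obstructions with at most $(n-1)t$ pairs and with all $b\in\{b_1,\dots,b_t\}$. These inequalities have polynomial encoding length.

For $\rho=1$ a single cut shows that a network is not admissible. The next theorem, proved in Section 3.3, gives the exact number of cuts needed in general.

**Theorem 3.** *Assume A1.*

*(a) A network $y$ that is not admissible violates an obstruction with at most $Q$ pairs. For rational $y$, one can find in polynomial time either a selection supported by $y$, or such an obstruction among those defining $\Pi$.*

*(b) For all $\rho,t\ge1$ there is an instance with at most $t$ positive requirement values, and a network that is not admissible and violates no obstruction with fewer than $P(\rho,t+1)-1$ pairs.*

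### 3.2 The algorithm

For a selection $\sigma$, consider the following linear program on all of $E$.

**Problem LP($\sigma$):**
$$Z(\sigma)=\min\{cx\ :\ x\ge0,\ x\text{ supports }\sigma\}.$$

It can be solved in polynomial time by minimum cut separation. Put $Z^*=\min_\sigma Z(\sigma)$. By Cramer's rule we can compute an integer $\Delta$ of polynomial length that bounds the denominators of all the values $Z(\sigma)$.

We do not optimize over $\Pi$. Instead we use the round-or-cut method of Carr, Fleischer, Leung and Phillips [3].

**Algorithm "Select by obstructions"**

**Input:** An instance of the GSND problem satisfying A1 and A2.

**Output:** A selection and a multigraph on its representatives that meets all requirements.

1. Take any selection $\sigma$. Set $z_-=0$ and $z_+=Z(\sigma)$.

2. While $z_+-z_-\ge1/(Q\Delta^2)$, put $z=(z_-+z_+)/2$ and run the ellipsoid method on $\{x\in\Pi: cx\le z\}$. Whenever it queries or returns a point $x\ge0$ with $cx\le z$, apply Theorem 3(a) to $Qx$.
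   - If a selection is found, store it as $\sigma$, set $z_+=z$, and end this run.
   - If an obstruction is found, return its inequality (5) as a cutting plane.

   If the run declares the polyhedron empty, set $z_-=z$.

3. Solve LP($\sigma$) using only edges between representatives, and round the solution by Jain's algorithm.

### 3.3 Auxiliary results

We use three known results. The first two concern ordinary requirements $r_{uv}$ between nodes, and the linear program
$$\min\{cx: x\ge0,\ \lambda_x(u,v)\ge r_{uv}\text{ for all }u\ne v\}.$$

**Proposition 2** (parsimonious property [9]). *If $c$ obeys the triangle inequality, the optimal value does not change when the equations $x(\delta(u))=\max_v r_{uv}$ are added for all nodes $u$.* ■

**Proposition 3** (Jain [12]). *For integer requirements, an integer solution of cost at most twice the optimal value can be found in polynomial time.* ■

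**Proposition 4** (Gomory and Hu [10]). *Every network $y$ has a tree $T$ on $V$, computable in polynomial time for rational $y$, with the following property. If $S_e$ denotes one component of $T-e$, then $\lambda_y(u,v)$ is the minimum of $y(\delta(S_e))$ over the edges $e$ of the $u$–$v$ path in $T$.* ■

Fix a network $y$ and its tree $T$. For $1\le d\le t$ we define two partitions.

- The *$d$-groups* are the components of the graph on $K$ whose edges are the pairs with $r_{kl}\ge b_d$.
- The *$d$-classes* are the components of $T$ after deleting all edges with $y(\delta(S_e))<b_d$. Two distinct nodes lie in the same $d$-class exactly when $\lambda_y(u,v)\ge b_d$.

The 0-groups and 0-classes are singletons. A group is always considered together with its level $d$. The *children* of a $d$-group are the $(d-1)$-groups contained in it.

A *placement* of a $d$-group $G$ is a choice of representatives for its clusters that maps every $j$-group inside $G$, for every $j\le d$, into a single $j$-class. Every network satisfies
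$$\lambda(u,w)\ge\min\{\lambda(u,v),\lambda(v,w)\}.\tag{6}$$
Hence $y$ supports $\sigma$ if and only if $\sigma$ gives a placement of every $t$-group.

Let $A(G)$ be the set of $d$-classes that contain a placement of $G$. Each of them meets every cluster of $G$, so $|A(G)|\le\rho$. For a 0-group $\{k\}$, this set consists of the singletons of $V_k$. For a child $G'$ of a $d$-group $G$, let $A^+(G')$ be the set of $d$-classes that contain a member of $A(G')$. The children are disjoint and can be placed independently, so
$$A(G)=\bigcap_{G'\text{ child of }G}A^+(G').\tag{7}$$

The next lemma is the main step. The number of cuts needed to confine a group to its classes is bounded in terms of how many of its $\rho$ possible locations it has lost.

**Lemma 2.** *For every $d$-group $G$ there is a set $\mathcal O(G)$ of pairs of the form $(S_e,b_j)$, violated by $y$, such that:*

*(i) $|\mathcal O(G)|\le P(\rho-|A(G)|,\,d+1)-1$;*

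*(ii) if a network $y'$ violates $\mathcal O(G)$ and supports a selection $\sigma$, then the smallest subtree of $T$ containing $\sigma(G)$ meets a member of $A(G)$.*

**Proof:** We use induction on $d$. For $d=0$ take $\mathcal O(G)=\emptyset$.

Let $d\ge1$, and put $I=A(G)$ and $i=|I|$. By (7) we can choose an inclusion-minimal nonempty family of children $G_1,\dots,G_N$ such that the sets $A_j=A^+(G_j)$ have intersection $I$. Since $|A_j|\le|A(G_j)|$, the induction hypothesis gives
$$|\mathcal O(G_j)|\le P(\rho-|A_j|,d)-1.\tag{8}$$
If $N=1$, take $\mathcal O(G)=\mathcal O(G_1)$. Then (i) follows from (8) and (2), and (ii) is inherited from $G_1$.

Let $N\ge2$. By minimality, for each $j$ there is a class that lies in every $A_l$ with $l\ne j$, but not in $A_j$. These $N$ classes are distinct and lie outside $I$. Each $A_j$ therefore consists of $I$, of $N-1$ of these classes, and of some number $s_j\ge0$ of further classes. With $U=(A_1\cup\dots\cup A_N)\setminus I$ we obtain
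$$|A_j|=i+N-1+s_j,\qquad |U|\le N+\sum_js_j.\tag{9}$$

Contracting the $d$-classes in $T$ gives a tree. In it we can choose a set $F$ of $|U|-1$ edges whose removal separates all members of $U$ from one another. Every $e\in F$ joins two different $d$-classes, so $y(\delta(S_e))<b_d$. Hence $y$ violates
$$\mathcal O(G)=\mathcal O(G_1)\cup\dots\cup\mathcal O(G_N)\cup\{(S_e,b_d):e\in F\}.$$

To prove (i), use (8) and (9), then (1), then (2):
$$
\begin{aligned}
|\mathcal O(G)|+1&\le\sum_{j=1}^N\big(P(\rho-i-N+1-s_j,\,d)+s_j\big)\\
&\le N\cdot P(\rho-i-N+1,\,d)\ \le\ P(\rho-i,\,d+1).
\end{aligned}
$$

To prove (ii), let $y'$ violate $\mathcal O(G)$ and support $\sigma$. Let $T'$ be the smallest subtree of $T$ containing $\sigma(G)$. By (6), every cut that splits $\sigma(G)$ has capacity at least $b_d$ in $y'$. So $T'$ contains no edge of $F$, and therefore meets at most one member of $U$.

By induction, $T'$ meets a member of each $A_j$. If it met no member of $I$, then one and the same member of $U$ would belong to all the $A_j$. That class would lie in $I$, a contradiction. ■

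**Proof of Theorem 3(a):** Compute all sets $A(G)$ by (7), storing one placement for each member. If $A(G)\ne\emptyset$ for every $t$-group, the stored placements give a selection supported by $y$.

Otherwise $A(G)=\emptyset$ for some $t$-group $G$. By Lemma 2(ii), no admissible network violates $\mathcal O(G)$, so it is an obstruction. By Lemma 2(i) it has at most $Q$ pairs. All pairs in the construction are among the $(n-1)t$ pairs $(S_e,b_j)$, and minimal families of children can be found greedily. So the construction takes polynomial time. ■

**Proof of Theorem 3(b):** Let $s_0,\dots,s_t$ attain $P(\rho,t+1)$, with $s_0\ge1$. We build, in $t$ stages, a tree of sites with integer capacities and a family of clusters given as sets of sites. For the moment, two representatives at the same site meet any requirement. After each stage the system will be *critical*: it supports no selection, but it supports one as soon as the capacity of any single edge is raised by 1.

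*Stage 1.* Take $s_1+1$ stars with $s_0$ leaves each, and join their centres by a path. All capacities are 0 and all requirements are 1. One cluster consists of all the centres. For each star, another cluster consists of its leaves and the centres of the other stars. No site lies in all clusters, but the two ends of any edge together meet all clusters. So the system is critical.

*Stage $d\ge2$.* Take $s_d+1$ copies of the previous system, and add 1 to all capacities and requirements within each copy. Mark one site in each copy, and join the marked sites by a path of capacity 0. Add to each cluster the marked sites of the other copies. Clusters from different copies have requirement 1.

A supported selection would have to lie within one copy. The clusters of that copy would then give a supported selection of the previous system, which is impossible.

If an edge inside a copy is raised, place the clusters of that copy by induction, and place all other clusters at its marked site. If the path edge between copies $a$ and $a'$ is raised, place the clusters of $a$ at the marked site of $a'$, and all others at the marked site of $a$. Both selections are supported, so the new system is critical.

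After stage $t$, the clusters have size at most $\rho$ and the requirements lie in $\{1,\dots,t\}$. The tree has $\prod_i(1+s_i)-1=P(\rho,t+1)-1$ edges, which we call *critical edges*. To make the clusters disjoint, replace each site by a path of capacity $t$ with one node for each cluster containing that site. This gives a spanning tree $T_0$ of $V$ with integer capacities $u$.

Let $y=u+\frac12$ on $T_0$ and $y=0$ elsewhere. Since $T_0$ is a tree and the requirements are integers, $y$ is not admissible. For a critical edge $e$, the network $u^e$ obtained from $u$ by raising $e$ by 1 is admissible.

Suppose $y$ violates an obstruction $\mathcal O$. For each critical edge $e$ there is a pair $(S,b)\in\mathcal O$ with $y(\delta(S))<b\le u^e(\delta(S))$. The difference $u^e-y$ is $\frac12$ on $e$ and $-\frac12$ on every other edge of $T_0$. Hence $\delta(S)\cap T_0=\{e\}$. Different critical edges therefore need different pairs. ■

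## 4. Performance Bounds

**Lemma 3.** *Steps 1 and 2 of the algorithm take polynomial time and find a selection with $Z(\sigma)\le QZ^*$.*

**Proof:** Consider a tested point $x$. If $Qx$ supports $\sigma$, then $Z(\sigma)\le Qcx\le Qz$. Otherwise $Qx$ violates an obstruction $\mathcal O$ with at most $Q$ pairs. Each term on the left of (5) is then less than $1/Q$, so (5) cuts off $x$.

Thus every cutting plane is valid and has polynomial length. By [11], each run ends in polynomial time, either with a selection or with the correct conclusion that the polyhedron is empty. In the second case $Z^*>z$, since $\Pi$ contains all admissible networks.

So $z_-\le Z^*$ and $Z(\sigma)\le Qz_+$ hold throughout. After polynomially many halvings,
$$Z(\sigma)-QZ^*\le Q(z_+-z_-)<1/\Delta^2.$$
The left side is a rational number with denominator at most $\Delta^2$, so it is not positive. ■

Apply Proposition 2 to LP($\sigma$), giving requirement zero to all nodes that are not representatives. It shows that $Z(\sigma)$ is attained by a network that uses only edges between representatives. This is a fractional solution of cost at most $QZ^*$.

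Proposition 3, applied to the complete graph on the representatives, then gives an integer solution of cost
$$APP\le2Z(\sigma)\le2QZ^*.$$
Since $Z^*$ is a lower bound on both the fractional and the integer optimum, we have the following result.

**Theorem 4.** *Under A1 and A2, with at most $t$ positive requirement values, the algorithm "Select by obstructions" satisfies*
$$\frac{APP}{OPT}\ \le\ 2P(\rho,t+1)-2\ \le\ 2^{\rho+1}-2.$$
*For the fractional version the ratio is $P(\rho,t+1)-1$. The running time is polynomial even when $\rho$ and $t$ are part of the input.* ■

For $t=1$ the ratio is $2\lfloor(\rho+2)^2/4\rfloor-2\le\rho^2/2+2\rho$. Combining Theorem 4 with Theorems 1 and 2 gives:

**Corollary 1.** *Assume A1, A2 and $\mathcal P\ne\mathcal{NP}$. As $\rho\to\infty$, the infimum of the ratios achievable in polynomial time is*

*(a) $\rho^2/2+O(\rho)$ in the forest case;*

*(b) $\Theta(\rho^{t+1})$ with at most $t$ positive requirement values, for each fixed $t$, and more precisely $(1+o(1))\big(\rho/(t+1)\big)^{t+1}$ in the fractional version;*

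*(c) $2^{\Theta(\rho)}$ for arbitrary requirements, and $\Theta(2^\rho)$ if the UGC holds.* ■

As in [16], we may also charge a cost $w_v\ge0$ for each selected node $v$. Let $L_{OPT}$ and $V_{OPT}$ be the edge cost and the node cost of an optimal solution.

Put $R_k=\max_l r_{kl}$. For $v\in V_k$, let $a_v=w_v/(2R_k)$ if $R_k>0$, and $a_v=0$ otherwise. The costs $c'_{uv}=c_{uv}+a_u+a_v$ satisfy A2. Applying Proposition 2 to both $c$ and $c'$, the value of LP($\sigma$) for $c'$ is
$$Z'(\sigma)=Z(\sigma)+\tfrac12\sum_{k:\,R_k>0}w_{\sigma(k)}.$$
Run Steps 1 and 2 with $c'$. Then give each cluster with $R_k=0$ its cheapest node, which does not change $Z(\sigma)$, and run Step 3 with $c$. By Lemma 3, the total cost satisfies
$$APP\ \le\ 2Z(\sigma)+\sum_k w_{\sigma(k)}\ \le\ 2Q\,L_{OPT}+Q\,V_{OPT}.$$

For arbitrary requirements the exact threshold remains open. Under the UGC and $\mathcal P\ne\mathcal{NP}$, it lies between $2^{\rho-1}$ and $2^{\rho+1}-2$.

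## REFERENCES

[1] M. Alekhnovich, S. Buss, S. Moran and T. Pitassi, Minimum propositional proof length is NP-hard to linearly approximate, Journal of Symbolic Logic, 66, 171–191, 2001.

[2] A. Belgi and Z. Nutov, Group Steiner Tree and Directed Submodular Orienteering, arXiv:2612.31745, 2026.

[3] R.D. Carr, L.K. Fleischer, V.J. Leung and C.A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, Proc. SODA, 106–115, 2000.

[4] P. Chalermsook, S. Das, G. Even, B. Laekhanukit and D. Vaz, Survivable Network Design for Group Connectivity in Low-Treewidth Graphs, arXiv:1802.10403, 2018.

[5] C. Chekuri, G. Even, A. Gupta and D. Segev, Set connectivity problems in undirected graphs and the directed Steiner network problem, ACM Transactions on Algorithms, 7(2), 2011.

[6] Q. Chen, B. Laekhanukit, C. Liao and Y. Zhang, Survivable Network Design Revisited: Group-Connectivity, arXiv:2204.13648, 2022.

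[7] I. Dinur, V. Guruswami, S. Khot and O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM Journal on Computing, 34, 1129–1146, 2005.

[8] C. Feremans, M. Labbé and G. Laporte, Generalized network design problems, European Journal of Operational Research, 148, 1–13, 2003.

[9] M.X. Goemans and D.J. Bertsimas, Survivable networks, linear programming relaxations and the parsimonious property, Mathematical Programming, 60, 145–166, 1993.

[10] R.E. Gomory and T.C. Hu, Multi-terminal network flows, Journal of SIAM, 9, 551–570, 1961.

[11] M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[12] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica, 21, 39–60, 2001.

[13] S. Khot and O. Regev, Vertex cover might be hard to approximate to within $2-\varepsilon$, Journal of Computer and System Sciences, 74, 335–349, 2008.

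[14] M. Leitner, Integer programming models and branch-and-cut approaches to generalized {0,1,2}-survivable network design problems, Computational Optimization and Applications, 65, 2016.

[15] OpenAI, The Unique Games Theorem, preprint, github.com/openai/math, 2026.

[16] P.C. Pop, Approximation results for the generalized minimum spanning tree problem, Bul. Ştiinţ. Univ. Baia Mare, Ser. B, 18(1), 95–104, 2002.

[17] P.C. Pop, G. Still and W. Kern, Approximation theory in combinatorial optimization. Application to the generalized minimum spanning tree problem, Rev. Anal. Numér. Théor. Approx., 34(1), 93–102, 2005.

[18] S. Safra and O. Schwartz, On the complexity of approximating TSP with neighborhoods and related problems, Computational Complexity, 14, 281–307, 2006.
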